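\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On the Exact Range of the Relaxation Parameter\\ in Randomized SOR for H-Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the H-matrices whose Jacobi matrix, taken in absolute value, has spectral radius at most $\rho\in(0,1)$. Frommer and Szyld showed that randomized SOR converges on this class for $0<\omega<2/(1+\rho)$, the classical range for cyclic SOR. We determine how far this range can be extended. The method converges in mean square for all matrices in the class and all positive sampling probabilities if and only if $0<\omega<2/(1+\rho^2)$. For every $\omega$ strictly between this bound and $2$, there are a $2\times2$ matrix in the class and probabilities for which it diverges almost surely. For $\omega\ge1$ and uniform probabilities, our bound on the mean square convergence factor is attained. The cyclic and the Gauss-Southwell orders can diverge as soon as $\omega>2/(1+\rho)$, so random selection is strictly more robust than either. For M-matrices of arbitrary size and uniform probabilities, we show that the mean square threshold is $2/(2-\sqrt{1-\rho^2})$.
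\end{abstract}

\section{Introduction}
A basic question about successive overrelaxation (SOR) for a linear system
\begin{equation}\label{system:eq}
Ax=b,\qquad A\in\C^{n\times n},\quad x,b\in\C^n,\quad n\ge2,
\end{equation}
is which values of the relaxation parameter $\omega$ guarantee convergence. Write $A=D-B$, where the diagonal part $D$ is nonsingular, and let $H=D^{-1}B$ be the Jacobi matrix. Then $A$ is an H-matrix exactly when $\rho(|H|)<1$, and if $A$ is an M-matrix, then in addition $H\ge0$; see, e.g., \cite{BP}. For $0<\rho<1$ we denote by $\mathcal H_\rho$ the class of all $A$ with $\rho(|H|)\le\rho$. On this class the classical condition is
\begin{equation}\label{classical:eq}
0<\omega<\frac{2}{1+\rho}.
\end{equation}
It guarantees convergence of cyclic SOR \cite{Varga} and even of chaotic relaxation \cite{CM}. Its sharpness for cyclic SOR is well known; see \cite{NeumannVarga}. The exact domain for symmetric SOR was found by Neumaier and Varga \cite{NeumaierVarga}.

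We study the same question for randomized SOR, given as Algorithm~\ref{sor:alg}. It uses fixed probabilities $p_i>0$ with $\sum_ip_i=1$. Throughout, $e_i$ is the $i$th unit vector, $r^k=b-Ax^k$ is the residual, and $\pmin=\min_ip_i$.

\begin{algorithm}[H]
\begin{algorithmic}
\For{$k=0,1,\ldots$}
\State draw $i$ with probability $p_i$, independently of the earlier draws
\State $x^{k+1}=x^k+\omega\,(r^k_i/a_{ii})\,e_i$
\EndFor
\end{algorithmic}
\caption{Randomized SOR for \eqref{system:eq}}\label{sor:alg}
\end{algorithm}

Cyclic SOR takes the indices in their natural order instead. The relaxed Gauss-Southwell method takes an index with largest $|r_i^k|$.

For Hermitian positive definite $A$, Algorithm~\ref{sor:alg} converges for all $\omega\in(0,2)$; see \cite{LL,GO}, and \cite{ADG,CarsonMa} for asynchronous versions. For H-matrices, Frommer and Szyld \cite[Theorem~13]{FS} proved that the expected weighted $\ell_1$-norm of the residual decays geometrically under \eqref{classical:eq}, for any choice of probabilities. To our knowledge, this is the largest range proved so far for $\mathcal H_\rho$. They also observed that their best bounds do not distinguish randomized from greedy relaxation, and that the greedy method was the faster one in their experiments.

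Mean square convergence of random coordinate updates has been studied in other settings. Combettes and Pesquet \cite{CP} treat contractions with relaxation parameters at most one. Teke and Vaidyanathan \cite{TV} and Lale et al.\ \cite{Lale} show that random updates can stabilize an unstable linear iteration. For a given matrix, mean square stability is characterized by an extended Lyapunov equation, or by the spectral radius of an $n^2\times n^2$ matrix; see \cite{Lale}. Our task is to decide stability for a whole class of matrices and for all probabilities at once.

Our main result is that the exact condition for mean square convergence on $\mathcal H_\rho$ is
\begin{equation}\label{new:eq}
0<\omega<\frac{2}{1+\rho^2}.
\end{equation}
For $\rho=1/2$, for example, the upper limit moves from $4/3$ to $8/5$. If all probabilities are admitted, then convergence in the mean and almost sure convergence have the same threshold, apart possibly from the endpoint. For Gauss-Southwell, in contrast, \eqref{classical:eq} cannot be improved.

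The lower bounds come from $2\times2$ matrices. Most of the work goes into showing that no larger matrix is worse, whatever the probabilities. A one-step estimate in a weighted $\ell_1$-norm, as in \cite{FS}, cannot achieve this. Indeed, if $D^{-1}r^k=e_j$, only the choice $i=j$ has any effect. It multiplies the norm of this vector by $|1-\omega|+\omega\rho_j$, where $\rho_j$ is the $j$th weighted column sum of $|H|$, and $\max_j\rho_j\ge\rho(|H|)$. We use a non-diagonal quadratic Lyapunov function instead, and we estimate its diagonal entries along the excursions of a Markov chain.

Section~\ref{lower:sec} contains the lower bounds. Section~\ref{H:sec} proves the matching convergence theorem for H-matrices. Section~\ref{M:sec} determines the larger threshold for M-matrices with uniform probabilities.

We write $d^k=x^k-A^{-1}b$ for the error and $K=I-H$. Relaxing component $i$ then gives
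\begin{equation}\label{error:eq}
d^{k+1}=d^k-\omega(Kd^k)_i\,e_i .
\end{equation}
Convergence in mean square, in the mean, or almost surely means that, for every $d^0$, we have $\Ex\|d^k\|_2^2\to0$, $\Ex\|d^k\|_2\to0$, or $d^k\to0$ with probability one, respectively. The map \eqref{error:eq} has determinant $1-\omega$, so each of these requires $0<\omega<2$.

\section{The case of a skew-symmetric Jacobi matrix of order two}\label{lower:sec}
Our lower bounds for $\mathcal H_\rho$ use the matrices
\[
A_\rho=\begin{pmatrix}1&-\rho\\ \rho&1\end{pmatrix},\qquad\text{for which }\rho(|H|)=\rho .
\]

\begin{theorem}\label{lower:thm}
Let $0<\rho<1$ and $0<\omega<2$.
\begin{itemize}
\item[(i)] Let $A=A_\rho\oplus I_{n-2}$ and let $d^0\ne0$ vanish outside its first two components. If $\omega\ge2/(1+\rho^2)$, then $\Ex\|d^k\|_2^2$ stays bounded away from zero, for any probabilities. For every $\omega$, if $p_1=p_2$, then
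\begin{equation}\label{exact:eq}
\Ex\|d^k\|_2^2=\Bigl(1-\omega\bigl(2-\omega(1+\rho^2)\bigr)p_1\Bigr)^k\|d^0\|_2^2 .
\end{equation}
\item[(ii)] If $\omega>2/(1+\rho^2)$, there are $\sigma\in(0,\rho]$ and probabilities $p_1,p_2$ such that, for $A=A_\sigma$ and every $d^0\ne0$, we have $\|d^k\|_2\to\infty$ almost surely.
\item[(iii)] If $\omega\ge2/(1+\rho)$, there is a starting vector for which neither cyclic SOR nor relaxed Gauss-Southwell converges for $A=A_\rho$. If $\omega>2/(1+\rho)$, their residuals grow geometrically.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), put $N(d)=|d_1|^2/p_1+|d_2|^2/p_2$. The other components of $d^k$ remain zero. Since $A_\rho+A_\rho^*=2I$ and $A_\rho^*A_\rho=(1+\rho^2)I$, equation \eqref{error:eq} gives
\[
\Ex\bigl(N(d^{k+1})\mid d^k\bigr)=N(d^k)-\omega\bigl(2-\omega(1+\rho^2)\bigr)\|d^k\|_2^2 .
\]
Both assertions follow.

For (ii), we relax the second component so rarely that the first equation is usually almost solved when we do so. Put $q=1-\omega\in(-1,0)$ and $g=\omega(1+\sigma^2)-1$. In the coordinates $\xi=d_2$, $\eta=d_1-\sigma d_2$, relaxing the first and the second component amounts to
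\[
(\xi,\eta)\mapsto(\xi,q\eta)\quad\text{and}\quad
(\xi,\eta)\mapsto\bigl(-g\xi-\omega\sigma\eta,\ \sigma(g+1)\xi+(1+\omega\sigma^2)\eta\bigr),
\]
respectively. The second map sends the slope $\tau=\eta/\xi\in\C\cup\{\infty\}$ to
\[
\Phi(\tau)=-\frac{\sigma(g+1)+(1+\omega\sigma^2)\tau}{g+\omega\sigma\tau}.
\]
The number $q^m\Phi(0)$ is the pole of $\Phi$ only if $g^2=q^m\omega\sigma^2(g+1)$. For each $m\ge0$ this polynomial equation in $\sigma$ has finitely many solutions, because it fails at $\sigma=0$. We can therefore fix $\sigma\in(0,\rho]$ with $g>1$ which solves none of these equations. The pole is then finite and has positive distance from the compact set $\{0\}\cup\{q^m\Phi(0):m\ge0\}$. Hence there are $\delta\in(0,1)$, $C\ge1/\delta$ and $g_1>1$ such that
\begin{itemize}
\item[(a)] $|g+\omega\sigma\tau|\ge g_1$ if $|\tau|\le\delta$;
\item[(b)] $|\Phi(\tau)|\le C$ if $|\tau|\le\delta$ or $|\tau|\ge1/\delta$;
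\item[(c)] $|\Phi(q^m\Phi(\tau))|\le C$ if $|\tau|\le\delta$ and $m\ge0$.
\end{itemize}

Let $p_2=\epsilon$. Divide the iteration into blocks, where block $\ell$ consists of $m_\ell\ge0$ relaxations of the first component followed by one of the second. The $m_\ell$ are independent and geometric, with $\mathbb P(m_\ell=m)\le\epsilon$ and $\Ex(m_\ell+1)=1/\epsilon$. Let $t_\ell$ be the slope at the start of block $\ell$ and put $\tau_\ell=q^{m_\ell}t_\ell$, so that $t_{\ell+1}=\Phi(\tau_\ell)$. Call the block \emph{bad} if $\delta<|\tau_\ell|\le C$, and \emph{good} otherwise. Whatever $t_\ell$ is, at most $M=1+\log(C/\delta)/\log(1/|q|)$ values of $m_\ell$ make the block bad. So, given the past, it is bad with probability at most $M\epsilon$.

Let $Y_\ell$ be the change of $\log\max(|\xi|,|\eta|/C)$ over block $\ell$. Both maps are invertible, so a single relaxation changes this logarithm by at most a constant $C_1$ that does not depend on $\epsilon$. We have three estimates.
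\begin{itemize}
\item In all cases, $|Y_\ell|\le C_1(m_\ell+1)$.
\item If $|t_\ell|\le C$, the first $m_\ell$ relaxations leave the logarithm unchanged, so $Y_\ell\ge-C_1$.
\item If blocks $\ell-1$ and $\ell$ are good, then $|t_\ell|,|t_{\ell+1}|\le C$ by (b). Hence $|\tau_\ell|\le\delta$, and $Y_\ell\ge\log g_1$ by (a).
\end{itemize}
Suppose that $|t_\ell|>C$. Then block $\ell-1$ is bad by (b). One of the blocks $\ell-3$, $\ell-2$ is bad as well, since otherwise $|\tau_{\ell-2}|\le\delta$ and (c) applies. Given $m_1,\ldots,m_{\ell-4}$, the event $|t_\ell|>C$ thus has probability at most $2(M\epsilon)^2$, and it is independent of $m_\ell$. Consequently, for $\ell\ge5$,
\[
\Ex(Y_\ell\mid m_1,\ldots,m_{\ell-4})\ge(1-2M\epsilon)\log g_1-2M\epsilon C_1-2(M\epsilon)^2\frac{C_1}{\epsilon}\ge\tfrac12\log g_1
\]
if $\epsilon$ is small enough. Fix such an $\epsilon$. The $Y_\ell$ have bounded second moments. The strong law for martingale differences, applied to each residue class of $\ell$ modulo $4$, gives $\liminf_\ell(Y_1+\cdots+Y_\ell)/\ell\ge\frac12\log g_1$ almost surely. Within block $\ell$ the logarithm changes by at most $C_1(m_\ell+1)$, which is $o(\ell)$ almost surely. This proves (ii).

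For (iii), let $\mu$ be the positive root of $\mu^2=\omega\rho\mu+\omega-1$. Then $\mu\ge1>|1-\omega|$, and $\mu>1$ if $\omega>2/(1+\rho)$. Start from $r^0=(\mu,1-\omega)^T$. Relaxing the first and then the second component gives
\[
r^1=\mu\,(1-\omega,-\mu)^T,\qquad r^2=-\mu^2r^0 .
\]
Each time, the relaxed component is the one with the strictly larger residual. So the two methods coincide, and $r^{2k}=(-\mu^2)^kr^0$.
\end{proof}

\section{Results for general H-matrices}\label{H:sec}
We now show that $A_\rho$ is the worst case. Fix an irreducible matrix $G\ge|H|$ with zero diagonal and with $\rho:=\rho(G)<1$. For irreducible $A$ we may take $G=|H|$. For any H-matrix, adding a suitable positive constant to all off-diagonal entries of $|H|$ gives such a $G$ with any prescribed $\rho\in(\rho(|H|),1)$. Let $u,v>0$ be left and right Perron vectors of $G$ with $u^Tv=1$. We measure the error by
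\begin{equation}\label{N:eq}
N(d)=\sum_{i=1}^n\frac{u_i}{v_ip_i}|d_i|^2 .
\end{equation}

In the lemmas and proofs we replace $d_i$ by $d_i/v_i$ and $h_{i\ell}$ by $h_{i\ell}v_\ell/v_i$, keeping the same names. This preserves the form of \eqref{error:eq}. The matrix $T$ with entries $T_{i\ell}=g_{i\ell}v_\ell/(\rho v_i)$ is stochastic and irreducible, with stationary distribution $\pi_i=u_iv_i$. In the new variables,
\[
|h_{i\ell}|\le\rho T_{i\ell},\qquad T_{ii}=0,\qquad N(d)=\sum_i\pi_i|d_i|^2/p_i .
\]
Let $(x,z)_\pi=\sum_i\pi_ix_i\bar z_i$, with norm $\|\cdot\|_\pi$. The Cauchy-Schwarz inequality and $\pi^TT=\pi^T$ give
\begin{equation}\label{contraction:eq}
|(Hx)_i|^2\le\rho^2\sum_\ell T_{i\ell}|x_\ell|^2,\qquad\|Hx\|_\pi\le\rho\|x\|_\pi .
\end{equation}

To define the Lyapunov function, put $c=(1+\rho^2)/2$, fix $\kappa\in[c,1]$, and let
\[
a=(1-\kappa)\pmin,\qquad\kappa_i=1-a/p_i,\qquad P=\operatorname{diag}(p_1,\ldots,p_n).
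\]
We will often use that $\rho<c\le\kappa\le\kappa_i\le1$. For $d\in\C^n$ and $t\ge0$ let $y(t)=\exp(-t(PK-aI))d$ and $w(t)=Hy(t)$, so that
\begin{equation}\label{ode:eq}
y_i'=-p_i(\kappa_iy_i-w_i),\qquad y(0)=d .
\end{equation}
By \eqref{contraction:eq} we have $\frac{d}{dt}N(y)\le-2(\kappa-\rho)\|y\|_\pi^2$, so $y$ decays exponentially. For scalar functions we write $\ip fz=\int_0^\infty f\bar z\,dt$ and $\|f\|^2=\ip ff$. Integrating the derivative of $|y_i|^2$ yields
\begin{equation}\label{energy:eq}
\kappa_i\|y_i\|^2-\Re\ip{w_i}{y_i}=\frac{|d_i|^2}{2p_i}.
\end{equation}
Finally, we define
\[
V(d)=\int_0^\infty\|Ky(t)\|_\pi^2\,dt,\qquad s_i=\rho^2\sum_\ell T_{i\ell}\|y_\ell\|^2-\|w_i\|^2 .
\]
By \eqref{contraction:eq}, all $s_i$ are nonnegative. The first lemma is a Lyapunov argument of the usual kind. It reduces convergence to a condition on the $n$ numbers $V(e_j)$.

\begin{lemma}\label{lyap:lem}
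The quadratic form $V$ has the following properties.
\begin{itemize}
\item[(i)] We have $\frac{1-\rho}{2}N(d)\le V(d)\le N(d)$ and
\begin{equation}\label{V:eq}
V(d)=N(d)-\sum_i\pi_i\bigl(2(\kappa_i-c)\|y_i\|^2+s_i\bigr).
\end{equation}
\item[(ii)] The errors in Algorithm~\ref{sor:alg} satisfy
\begin{equation}\label{step:eq}
\Ex\bigl(V(d^{k+1})\mid d^k\bigr)=(1-2\omega a)V(d^k)-\omega\sum_j\bigl(\pi_j-\omega p_jV(e_j)\bigr)|(Kd^k)_j|^2 .
\end{equation}
In particular, if $\omega p_jV(e_j)\le\pi_j$ for all $j$, then $\Ex N(d^k)\le\frac{2}{1-\rho}(1-2\omega a)^kN(d^0)$.
\end{itemize}
\end{lemma}

\begin{proof}
Expand $V(d)=\sum_i\pi_i\|y_i-w_i\|^2$. Using \eqref{energy:eq} for the mixed terms and the identity $\sum_i\pi_i\|w_i\|^2=\sum_i\pi_i(\rho^2\|y_i\|^2-s_i)$, we obtain \eqref{V:eq}, and thus $V\le N$. From \eqref{energy:eq}, $\kappa_i\le1$ and $\|Ky\|_\pi\ge(1-\rho)\|y\|_\pi$ we get
\[
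N(d)\le2\int_0^\infty\Re(Ky,y)_\pi\,dt\le\frac{2}{1-\rho}V(d).
\]

For (ii), let $V(\cdot,\cdot)$ be the Hermitian form belonging to $V$. By \eqref{error:eq}, the left side of \eqref{step:eq} at $d^k=d$ equals
\[
V(d)-2\omega\Re V(d,PKd)+\omega^2\sum_jp_jV(e_j)|(Kd)_j|^2 .
\]
Differentiating $V(y(t))=\int_t^\infty\|Ky\|_\pi^2$ at $t=0$ gives $2\Re V(d,PKd)=\|Kd\|_\pi^2+2aV(d)$. This proves \eqref{step:eq}. The last assertion follows by iterating \eqref{step:eq} and using (i).
\end{proof}

By \eqref{V:eq}, an upper bound on $V(e_j)$ requires a lower bound on the size of the solution starting at $e_j$. By \eqref{energy:eq}, negative feedback $w_j$ makes $\|y_j\|$ small. The next lemma, which is the main step, shows that this loss is compensated by the components through which the feedback has to pass. Here we need the zero diagonal of $H$. Without it \eqref{classical:eq} could not be improved, as $H=-\rho I$ in \eqref{error:eq} shows. The proof represents $H$ by a weighted random walk, as in the Ulam-von Neumann method \cite{FL}.

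\begin{lemma}\label{feedback:lem}
For every $j$, the solution of \eqref{ode:eq} with $d=e_j$ satisfies
\[
-\pi_j\Re\ip{w_j}{y_j}\le\sum_{i\ne j}\pi_i\kappa_i\|y_i\|^2+\frac{\kappa^2+\rho^2}{\kappa^3}\sum_{i=1}^n\pi_is_i .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: two identities.} For $i\ne j$ and a continuous, exponentially decaying function $z$, let $f=\Lambda_iz$ be the solution of $f'=-p_i(\kappa_if-z)$, $f(0)=0$. The map $\Lambda_i$ is linear, and $y_i=\Lambda_iw_i$. The derivatives of $|f|^2$ and of $f\bar y_j$ have integral zero. This gives
\begin{align}
\Re\ip fz&=\kappa_i\|f\|^2,\qquad\text{and hence}\quad\|f\|\le\|z\|/\kappa_i,\label{id1:eq}\\
\ip f{y_j}&=\frac{\lambda_i}{\kappa_i}\ip z{y_j}+\frac{1-\lambda_i}{\kappa_j}\ip f{w_j},\qquad
\lambda_i=\frac{p_i\kappa_i}{p_i\kappa_i+p_j\kappa_j}\in(0,1).\label{id2:eq}
\end{align}

\emph{Step 2: the Markov chain.} Let $X_0=j,X_1,X_2,\ldots$ be a Markov chain with transition matrix $T$, and let $L$ be the time of its first return to $j$. Then $L\ge2$, because $T_{jj}=0$. We will use the standard formula \cite[Section~1.7]{Norris}
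\begin{equation}\label{visits:eq}
\Ex\,\#\{m:1\le m<L,\ X_m=i\}=\pi_i/\pi_j,\qquad i\ne j.
\end{equation}
At each transition $i\to\ell$ we also draw a fresh random number of modulus one with mean $h_{i\ell}/(\rho T_{i\ell})$. This is possible because the mean lies in the closed unit disc. Let $\phi_m$ be the product of the first $m$ of these numbers, with $\phi_0=1$, and let $\F_m$ be generated by $(X_l,\phi_l)$, $l\le m$. Define the random functions
\[
z_m=\rho\,\phi_{m+1}y_{X_{m+1}}\quad(m\ge0),\qquad f_m=\Lambda_{X_m}z_m\quad(1\le m<L).
\]
By construction,
\[
\Ex(z_m\mid\F_m)=\phi_mw_{X_m},\qquad\Ex\bigl(\|z_m-\phi_mw_{X_m}\|^2\mid\F_m\bigr)=s_{X_m}.
\]
For $m\ge1$, on the event $\{m<L\}\in\F_m$, we apply $\Lambda_{X_m}$ and use \eqref{id1:eq} to get
\begin{equation}\label{cond:eq}
\Ex(f_m\mid\F_m)=\phi_my_{X_m}=\frac{z_{m-1}}{\rho},\qquad
\Ex\bigl(\|f_m-\phi_my_{X_m}\|^2\mid\F_m\bigr)\le\frac{s_{X_m}}{\kappa_{X_m}^2}.
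\end{equation}

\emph{Step 3: expanding the feedback along the excursion.} For $1\le m<L$ let $W_m=\prod_{l=1}^{m-1}(\rho\lambda_{X_l}/\kappa_{X_l})$, and put
\[
J_m=\Ex\bigl(\mathbf 1_{\{L>m\}}W_m\,\rho\ip{f_m}{y_j}\bigr).
\]
By \eqref{cond:eq}, $J_1=\Ex\ip{z_0}{y_j}=\ip{w_j}{y_j}$. On the event $\{L>m+1\}\in\F_{m+1}$ we apply \eqref{id2:eq} to $f_m$ and substitute $z_m=\rho\,\Ex(f_{m+1}\mid\F_{m+1})$. This gives
\[
J_m=\Ex\bigl(\mathbf 1_{\{L=m+1\}}W_m\,\rho\ip{f_m}{y_j}\bigr)
+\Ex\Bigl(\mathbf 1_{\{L>m+1\}}W_m(1-\lambda_{X_m})\frac{\rho}{\kappa_j}\ip{f_m}{w_j}\Bigr)+J_{m+1}.
\]
All integrands are uniformly bounded and $\Ex L<\infty$. We may therefore sum over $m$, which yields
\begin{equation}\label{expansion:eq}
-\Re\ip{w_j}{y_j}=\Ex\Bigl(\sum_{m=1}^{L-2}W_m(1-\lambda_{X_m})R_m+W_{L-1}R_*\Bigr),
\end{equation}
where
\[
R_m=-\frac{\rho}{\kappa_j}\Re\ip{f_m}{w_j},\qquad R_*=-\rho\Re\ip{f_{L-1}}{y_j}.
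\]
Since $W_m\le\prod_{l<m}\lambda_{X_l}$, the nonnegative coefficients of the $R_m$ and of $R_*$ in \eqref{expansion:eq} sum to at most one.

\emph{Step 4: a bound on each path.} Put $\Delta=\|\rho f_1-w_j\|$ and
\[
Z=\sum_{m=1}^{L-1}\kappa_{X_m}\|f_m\|^2+\frac{\Delta^2}{\kappa}.
\]
We claim that $R_1,\ldots,R_{L-2}$ and $R_*$ are all at most $Z$. From $\|w_j\|\le\rho\|f_1\|+\Delta$ and $\rho^2/\kappa\le\kappa_{X_1}$ we have
\begin{equation}\label{w:eq}
\frac{\|w_j\|^2}{2\kappa}\le\kappa_{X_1}\|f_1\|^2+\frac{\Delta^2}{\kappa}.
\end{equation}
Moreover,
\begin{equation}\label{first:eq}
\ip{\rho f_1}{w_j}=\|w_j\|^2+\zeta\qquad\text{with }|\zeta|\le\Delta\|w_j\|.
\end{equation}
By \eqref{first:eq}, $R_1\le(\Delta\|w_j\|-\|w_j\|^2)/\kappa_j\le\Delta^2/(4\kappa)\le Z$. For $2\le m\le L-2$, inequality \eqref{w:eq} gives
\[
R_m\le\|f_m\|\,\|w_j\|\le\frac\kappa2\|f_m\|^2+\frac{\|w_j\|^2}{2\kappa}\le Z .
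\]

To bound $R_*$, write $i=X_{L-1}$, $f=f_{L-1}$, $\phi=\phi_L$, $\psi=\arg\phi$ and $\vartheta=(1-\lambda_i)/\kappa_j\in(0,1/\kappa)$. Since $X_L=j$, we have $f=\Lambda_iz$ with $z=\rho\phi y_j$, and $R_*=-\Re(\phi\ip fz)$. The real part of $\ip fz$ is given by \eqref{id1:eq}. Multiplying \eqref{id2:eq} by $\rho\bar\phi$ shows that
\[
\ip fz=\frac{\lambda_i}{\kappa_i}\|z\|^2+\vartheta\,\bar\phi\ip{\rho f}{w_j},
\]
which gives its imaginary part. Hence
\[
R_*=-\kappa_i\|f\|^2\cos\psi+\vartheta\,\Im\bigl(\bar\phi\ip{\rho f}{w_j}\bigr)\sin\psi .
\]
If $L=2$, then $f=f_1$, and \eqref{first:eq} yields
\[
R_*\le\kappa_i\|f_1\|^2+\vartheta\bigl(\Delta\|w_j\|\,|\sin\psi|-\|w_j\|^2\sin^2\psi\bigr)
\le\kappa_i\|f_1\|^2+\frac{\Delta^2}{4\kappa}\le Z .
\]
If $L\ge3$, we use $\vartheta\rho\le1$ and the Cauchy-Schwarz inequality to obtain
\[
R_*\le\sqrt{\kappa_i^2\|f\|^4+\|f\|^2\|w_j\|^2}\le\kappa_i\|f\|^2+\frac{\|w_j\|^2}{2\kappa_i}.
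\]
This is at most $Z$ by \eqref{w:eq}, since $L-1\ne1$. The claim is proved, and \eqref{expansion:eq} now gives $-\Re\ip{w_j}{y_j}\le\Ex Z$.

\emph{Step 5: averaging.} By \eqref{cond:eq} and \eqref{visits:eq},
\[
\pi_j\,\Ex\sum_{m=1}^{L-1}\kappa_{X_m}\|f_m\|^2\le\sum_{i\ne j}\pi_i\Bigl(\kappa_i\|y_i\|^2+\frac{s_i}{\kappa}\Bigr).
\]
In $\rho f_1-w_j=(\rho f_1-z_0)+(z_0-w_j)$, the first term has conditional mean zero given $\F_1$, and the second is $\F_1$-measurable. Since $\pi_jT_{ji}\le\pi_i$, it follows that
\[
\pi_j\,\Ex\Delta^2\le\pi_j\Bigl(\frac{\rho^2}{\kappa^2}\Ex s_{X_1}+s_j\Bigr)\le\frac{\rho^2}{\kappa^2}\sum_{i\ne j}\pi_is_i+\pi_js_j .
\]
Adding $1/\kappa$ times this inequality to the previous one gives the asserted bound on $\pi_j\Ex Z$.
\end{proof}

We can now prove the convergence theorem. Part (i) is the standard estimate for contractions, cf.\ \cite{CP}, and is included to cover the whole range.

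\begin{theorem}\label{H:thm}
Let $A$ be an H-matrix. Let $G\ge|H|$ be irreducible with zero diagonal and $\rho=\rho(G)<1$, and let $N$ be given by \eqref{N:eq}. For any positive probabilities, the errors in Algorithm~\ref{sor:alg} satisfy the following bounds.
\begin{itemize}
\item[(i)] If $0<\omega\le1$, then $\Ex N(d^k)\le\bigl(1-\omega(1-\rho^2)\pmin\bigr)^kN(d^0)$.
\item[(ii)] If $1<\omega<2/(1+\rho^2)$, then
\begin{equation}\label{rate:eq}
\Ex N(d^k)\le\frac{2}{1-\rho}(1-\alpha)^kN(d^0),\qquad\alpha=\omega\bigl(2-\omega(1+\rho^2)\bigr)\pmin>0 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
For $\omega\le1$ and $d^k=d$, equation \eqref{error:eq} gives
\[
\Ex\bigl(N(d^{k+1})\mid d^k\bigr)=N(d)-2\omega\Re(Kd,d)_\pi+\omega^2\|Kd\|_\pi^2
\le N(d)-\omega\bigl(\|d\|_\pi^2-\|Hd\|_\pi^2\bigr).
\]
Part (i) follows from \eqref{contraction:eq} and $\|d\|_\pi^2\ge\pmin N(d)$.

For (ii), take $\kappa=\omega c\in(c,1)$, so that $2\omega a=\alpha$. Put $\gamma=2(1-1/\omega)=(2\kappa-1-\rho^2)/\kappa>0$. Since $c\le\kappa_i/\omega$ and $2\kappa-1\le\kappa^2$, we have
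\[
2(\kappa_i-c)\ge\gamma\kappa_i,\qquad
\gamma\,\frac{\kappa^2+\rho^2}{\kappa^3}\le\frac{(\kappa^2-\rho^2)(\kappa^2+\rho^2)}{\kappa^4}\le1 .
\]
Let $d=e_j$. Using \eqref{V:eq}, Lemma~\ref{feedback:lem} and \eqref{energy:eq}, in this order, we find
\begin{align*}
\frac{\pi_j}{p_j}-V(e_j)&\ge\gamma\Bigl(\sum_i\pi_i\kappa_i\|y_i\|^2+\frac{\kappa^2+\rho^2}{\kappa^3}\sum_i\pi_is_i\Bigr)\\
&\ge\gamma\pi_j\bigl(\kappa_j\|y_j\|^2-\Re\ip{w_j}{y_j}\bigr)=\Bigl(1-\frac1\omega\Bigr)\frac{\pi_j}{p_j}.
\end{align*}
Thus $\omega p_jV(e_j)\le\pi_j$ for every $j$, and Lemma~\ref{lyap:lem}(ii) gives \eqref{rate:eq}.
\end{proof}

The Perron vectors enter only the norm. To choose a safe $\omega$, it suffices to know an upper bound for $\rho(|H|)$, such as the largest row or column sum of $|H|$ if this is less than one. Combining Theorems~\ref{lower:thm} and~\ref{H:thm} gives the exact domain.

\begin{corollary}\label{domain:cor}
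Fix $n\ge2$ and $0<\rho<1$, and consider the matrices of order $n$ in $\mathcal H_\rho$.
\begin{itemize}
\item[(i)] For any given positive probabilities, Algorithm~\ref{sor:alg} converges in mean square for all these matrices if and only if \eqref{new:eq} holds.
\item[(ii)] Under \eqref{new:eq} it also converges in the mean and almost surely. For every $\omega>2/(1+\rho^2)$, both kinds of convergence fail for some matrix in the class and some positive probabilities.
\item[(iii)] Let $1\le\omega<2/(1+\rho^2)$, and suppose that at least two of the $p_i$ equal $\pmin$, as for uniform probabilities. Then the largest value of $\limsup_k(\Ex\|d^k\|_2^2)^{1/k}$ over the class and over all $d^0$ is exactly $1-\omega(2-\omega(1+\rho^2))\pmin$.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{H:thm} with matrices $G$ whose spectral radii decrease to $\rho$. This gives geometric decay of $\Ex\|d^k\|_2^2$ under \eqref{new:eq}, and it gives the upper bound in (iii). Convergence in the mean follows. So does almost sure convergence, because $\Ex\sum_k\|d^k\|_2^2<\infty$.

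Values $\omega\notin(0,2)$ were excluded after \eqref{error:eq}. Necessity in (i) and attainment in (iii) follow from Theorem~\ref{lower:thm}(i), after renumbering the components. For the negative statement in (ii), use $A_\sigma\oplus I_{n-2}$ with the ratio $p_1/p_2$ from Theorem~\ref{lower:thm}(ii). Almost sure divergence implies $\Ex\|d^k\|_2\to\infty$ by Fatou's lemma.
\end{proof}

In particular, the expected residual norms studied in \cite{FS} decay geometrically throughout \eqref{new:eq}. Note that $\alpha$ in \eqref{rate:eq} decreases with $\omega$ for $\omega\ge1$. Overrelaxation is thus safe in a wider range than was known, but it does not improve the worst-case rate over the class.

\section{Randomized SOR for M-matrices}\label{M:sec}
The extremal matrix $A_\rho$ has off-diagonal entries of both signs. For M-matrices and uniform probabilities one can go further, and the extremal examples become long directed cycles. With $c=(1+\rho^2)/2$ as before, let
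\[
\omega_M=\frac{2}{2-\sqrt{1-\rho^2}},\qquad F(\kappa)=\frac{\kappa-c}{\sqrt{\kappa^2-\rho^2}},\quad\kappa\in[c,1].
\]
The derivative of $F$ has the sign of $\kappa c-\rho^2>0$. So $F$ increases from $F(c)=0$ to $F(1)=1-1/\omega_M$.

We will use the dilation theorem of Sz.-Nagy \cite{Nagy}. It states that for a contraction $R$ on a Hilbert space $\mathcal X$ there is a unitary operator $U$ on a Hilbert space containing $\mathcal X$ such that $R^mx=QU^mx$ for all $x\in\mathcal X$ and $m\ge0$. Here $Q$ is the orthogonal projection onto $\mathcal X$.

\begin{theorem}\label{M:thm}
Let $0<\rho<1$ and $1<\omega<2$, and let $p_i=1/n$ for all $i$.
\begin{itemize}
\item[(i)] Let $A$ be an M-matrix, with $G$, $\rho=\rho(G)$ and $N$ as in Theorem~\ref{H:thm}. Assume that $\omega<\omega_M$, and let $\kappa\in(c,1)$ solve $F(\kappa)=1-1/\omega$. Then
\[
\Ex N(d^k)\le\frac{2}{1-\rho}\Bigl(1-\frac{2\omega(1-\kappa)}{n}\Bigr)^kN(d^0).
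\]
\item[(ii)] Let $A=I-\rho S$, where $S$ is the cyclic shift of order $n$, and let $\kappa\in[c,1]$ satisfy $F(\kappa)<1-1/\omega$. If $n$ is large enough, then for all $d^0$ and $k$,
\[
\Ex\|d^k\|_2^2\ge\frac{1-\rho}{2}\Bigl(1-\frac{2\omega(1-\kappa)}{n}\Bigr)^k\|d^0\|_2^2 .
\]
If $\omega>\omega_M$, this applies with $\kappa=1$, so mean square convergence fails for all large $n$.
\end{itemize}
\end{theorem}

\begin{proof}
For uniform probabilities all $\kappa_i$ equal $\kappa$. By \eqref{contraction:eq}, $H/\rho$ is a contraction with respect to $\|\cdot\|_\pi$. Let $U$ be a unitary dilation of it. For $d=e_j$,
\[
Ky(t)=Q\,(I-\rho U)\exp\bigl(-t(\kappa I-\rho U)/n\bigr)e_j .
\]
Let $\nu$ be the spectral measure of $U$ for the unit vector $e_j/\sqrt{\pi_j}$, written in terms of the angle $\theta$. Dropping $Q$ and integrating over $t$ gives
\[
\frac{V(e_j)}{n\pi_j}\le\int\frac{1+\rho^2-2\rho\cos\theta}{2(\kappa-\rho\cos\theta)}\,d\nu
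=1-(\kappa-c)\int\frac{d\nu}{\kappa-\rho\cos\theta}.
\]
We insert the Fourier series of the Poisson kernel,
\[
\frac{\sqrt{\kappa^2-\rho^2}}{\kappa-\rho\cos\theta}=1+2\sum_{m\ge1}\beta^m\cos m\theta,\qquad
\beta=\frac{\rho}{\kappa+\sqrt{\kappa^2-\rho^2}}<1 .
\]
Since $\int\cos m\theta\,d\nu=(H^m)_{jj}/\rho^m$, we arrive at
\begin{equation}\label{poisson:eq}
\frac{p_jV(e_j)}{\pi_j}\le1-F(\kappa)\Bigl(1+2\sum_{m\ge1}\beta^m\frac{(H^m)_{jj}}{\rho^m}\Bigr).
\end{equation}
In (i), $H\ge0$ implies that the right side is at most $1-F(\kappa)=1/\omega$. The bound follows from Lemma~\ref{lyap:lem}(ii).

In (ii) take $G=H=\rho S$, $v_i=1$ and $u_i=1/n$, so that $N(d)=\|d\|_2^2$. Now $H/\rho$ is itself unitary, and \eqref{poisson:eq} becomes the equality
\[
\frac{p_jV(e_j)}{\pi_j}=1-F(\kappa)\,\frac{1+\beta^n}{1-\beta^n}.
\]
For large $n$ this exceeds $1/\omega$, and $1-2\omega a=1-2\omega(1-\kappa)/n$ is positive. Then \eqref{step:eq} gives $\Ex V(d^k)\ge(1-2\omega a)^kV(d^0)$, and Lemma~\ref{lyap:lem}(i) completes the proof.
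\end{proof}

Approximating $\rho$ from above as in Corollary~\ref{domain:cor}, we see that $\omega_M$ is the mean square threshold for uniform probabilities on the M-matrices of all orders in $\mathcal H_\rho$. Part (ii) also shows that the constant $2\omega(1-\kappa)$ in part (i) cannot be replaced by a larger one that is independent of $n$. As $\rho\to1$, we have $\omega_M-1\sim\sqrt{(1-\rho)/2}$, whereas \eqref{classical:eq} leaves a margin of only about $(1-\rho)/2$ above $\omega=1$.

\subsection*{Example}
The three thresholds, rounded to three decimals, are as follows.
\begin{center}
\begin{tabular}{llcccc}
\hline
Method and class & Threshold & $\rho=0.1$ & $0.5$ & $0.9$ & $0.99$\\
\hline
Cyclic or greedy, H-matrices & $2/(1+\rho)$ & 1.818 & 1.333 & 1.053 & 1.005\\
Randomized, H-matrices & $2/(1+\rho^2)$ & 1.980 & 1.600 & 1.105 & 1.010\\
Uniformly randomized, M-matrices & $\omega_M$ & 1.990 & 1.764 & 1.279 & 1.076\\
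\hline
\end{tabular}
\end{center}
For a concrete instance, take $A=A_{1/2}$ and $\omega=3/2$. From the starting vector in Theorem~\ref{lower:thm}(iii), cyclic SOR and relaxed Gauss-Southwell multiply the residual norm by $\mu=(3+\sqrt{41})/8\approx1.175$ in every step. With the same updates in uniformly random order, \eqref{exact:eq} gives $\Ex\|d^k\|_2^2=(29/32)^k\|d^0\|_2^2$.

\section{Conclusion}
The range $0<\omega<2/(1+\rho)$ proved by Frommer and Szyld for randomized SOR on H-matrices extends to $0<\omega<2/(1+\rho^2)$, for all positive probabilities. In mean square it extends no further, and for $\omega\ge1$ and uniform probabilities we found the exact worst-case convergence factor. No such extension is possible for the Gauss-Southwell order. For M-matrices and uniform probabilities, the mean square threshold is $2/(2-\sqrt{1-\rho^2})$.

Two questions remain open. Our almost surely divergent example uses unequal probabilities, and we have not determined the almost sure threshold for uniform ones. We also do not know whether the threshold for M-matrices remains valid for arbitrary probabilities.

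\end{document}
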